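# A Short Proof of the Clock Theorem for Sequential Recovery in Tensor PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent theorem states that, for online SGD on multi-spiked tensor PCA, thresholding either a per-sample loss term or a Hessian eigenvalue reveals which column is being recovered and when. The existing proof passes through three regimes for each spike, restarts at random times, and invokes general universality theorems for random matrices. We give a short proof of the full theorem, for both scores and for sub-Gaussian noise. A single continuity argument, on a single noise event, treats all spikes at once. The Hessian score is handled by an elementary Lindeberg replacement, after grouping the tensor entries by the sum of their indices modulo the dimension. The proof also removes a step-size restriction at order three and identifies the recovery times to first order.

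## 1 Introduction

When an algorithm learns directions one after another, it is natural to analyze it one direction at a time. Such an induction is expensive, because each step must return the state in exactly the form that the next step needs. We show that in multi-spiked tensor PCA this induction can be avoided.

**The clock theorem.** Online SGD on the Stiefel manifold finds $r$ orthogonal spikes in a greedy order determined by its starting point (Ben Arous et al., 2026). Anonymous (2027), cited below as OC, showed that this process can be watched without knowing the spikes. Their main result, Theorem 3.2, says that a windowed threshold rule names the columns in the greedy order, each close to its certified recovery time. The proof occupies their Appendices B–D and more than four hundred numbered displays.

**Must the stages be analyzed separately?** Relabel the overlap matrix so that the greedy pairs lie on its diagonal. Let $q_i$ be the $i$th diagonal entry, and let $c_i$ be the size of the other entries in row and column $i$. The disturbance that one spike causes to the others is controlled by

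$$I=\sum_i |q_i|^{p-1}c_i^2 .$$

Before spike $i$ is found, $q_i^{p-1}$ has bounded time integral. Afterwards, $c_i$ decays exponentially to a negligible level. Hence **the time integral of $I$ over all stages is small compared with the initial overlaps, and each diagonal entry follows its own scalar equation.** No restart is needed.

**What the Hessian score needs.** The second score depends on the spectral edge of a contracted noise tensor, a matrix with dependent entries. Sorting the tensor entries by their index sum modulo $N$ splits this matrix into $N$ independent pieces of norm about $N^{-1/2}$. Replacing one piece by its Gaussian counterpart costs about $N^{-3/2}$, so a third-order Taylor bound suffices to replace them all.

### 1.1 Our Contributions

- **All stages in one argument.** Proposition A.3 describes the trajectory through all $r$ recoveries, without recursively defined constants.
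- **An elementary spectral comparison.** Lemma B.2 gives universality and concentration together, and yields both eigenvalue bounds that the Hessian score requires.
- **A slightly stronger theorem.** Theorem 3.2 contains Theorem 3.2 of OC. It drops their extra condition for $p=3$, allows any admissible certification constants, and gives the leading term of each clock.

We use no result of OC or of earlier work on sequential recovery, and no universality theorem. The outside inputs are standard sub-Gaussian and linear-algebra estimates and three classical facts stated in Appendix B.

**Related work.** Splitting online SGD into drift, martingale and retraction error follows Ben Arous et al. (2021; 2026). The greedy mechanism is due to Ben Arous et al. (2026), and the free solution (8) with its blow-up time appears in Ben Arous et al. (2024, Section 1.5). Ren et al. (2025) prove sharp transition times under greedy selection for two-layer networks, where the neurons are not constrained to be orthogonal.

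Several ingredients come from OC and are reproved here. These are the two-by-two linearization with $p$th-root weights, the subtraction of noise on short time blocks, the integral bounds on a growing overlap and on squared cross overlaps, the interlacing step, and the window argument. Our change to the dynamical proof is to close these estimates simultaneously through $\int I$.

The semicircle law for contracted tensors is due to Goulart et al. (2022) and Au & Garza-Vargas (2023). OC control the edge through Brailovskaya & van Handel (2024), whose main results were given a more elementary proof by Tropp (2026b). Lindeberg's method was applied to random matrices by Chatterjee (2006), in blocks by Banna et al. (2015), and to the trace exponential by Tropp (2026a). The last work obtains one-sided comparisons from a deep Laplace-transform representation of that function. With our grouping, Hölder's inequality is enough for a two-sided comparison.

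## 2 Setting

The model and definitions are those of OC.

### 2.1 Model and online dynamics

Fix $p\ge3$, $r\ge2$ and $\lambda_1\ge\dots\ge\lambda_r>0$. Let $V=(v_1,\dots,v_r)$ belong to $\mathrm{St}(N,r)$, the set of $N\times r$ matrices with orthonormal columns. The observations are

$$Y^t=\sqrt N\sum_i\lambda_iv_i^{\otimes p}+W^t,\qquad W^t=\operatorname{Sym}(\widehat W^t).$$

Here $\operatorname{Sym}$ averages over permutations of the slots. The entries of all the $\widehat W^t$ are i.i.d. and centered, with variance $\nu^2>0$ and sub-Gaussian norm at most $K$.

Put $\mathcal L(X;Y)=-\sum_j\lambda_j\langle Y,x_j^{\otimes p}\rangle$, and let $\Pi_XA=A-X\operatorname{Sym}(X^\top A)$ be the orthogonal projection onto the tangent space at $X$. From a start $X_0$ independent of the noise, SGD iterates

$$X_t=(X_{t-1}+\Xi_t)(I_r+\Xi_t^\top\Xi_t)^{-1/2},\qquad \Xi_t=-\frac{\delta_N}{N}\,\Pi_{X_{t-1}}\nabla\mathcal L(X_{t-1};Y^t).\tag{1}$$

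For fixed $C_\delta,a_0,B>0$ and a sequence $d_{0,N}\downarrow0$ with $d_{0,N}^{-1}\le N^{a_0}$, the scales are

$$\delta_N=\frac{C_\delta d_{0,N}}{\log N}N^{-(p-3)/2},\qquad h_N=\frac{\delta_N}{\sqrt N},\qquad S_N=\frac{N^{p-2}\log N}{d_{0,N}}.\tag{2}$$

The number of observations satisfies $Q_N\le N^B$ and $Q_N/S_N\to\infty$.

### 2.2 Latent order and certified stages

Write $m_{ij}(X)=\langle v_i,x_j\rangle$. Let $z_{ij}=m_{ij}$ for odd $p$, and $z_{ij}=\operatorname{sgn}(m_{ij}(X_0))\,m_{ij}$ for even $p$. Set $G_{ij}=\lambda_i\lambda_jz_{ij}^{p-2}$. For fixed $\overline\gamma>\underline\gamma>0$ and $\gamma_{\rm sep}>0$, the set $\mathcal C_N$ consists of the starts with

$$\underline\gamma\le\sqrt N z_{ij}<\overline\gamma,\qquad |G_{ij}/G_{ab}-1|>\gamma_{\rm sep}/\overline\gamma\quad\text{for all }(i,j)\ne(a,b).$$

Put $\Theta=1+\gamma_{\rm sep}/\overline\gamma$ and $A_0=[r]^2$. The greedy pair $e_k=(i_k^*,j_k^*)$ maximizes $G_{ij}(X_0)$ over $A_{k-1}$. Deleting its row and column from $A_{k-1}$ gives $A_k$.

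Fix $\varepsilon_{\rm rec}\in(0,1)$ and let $\chi_N=N^{-(p-1)/4}(\log N)^{-1/2}$. The certified set $E_k^\sharp$ is defined by three conditions, of which the last two are void for $k=r$.

- **(E1)** For each $l\le k$, we have $z_{e_l}\ge1-\varepsilon_{\rm rec}$, and every other overlap in the row or column of $e_l$ has modulus at most $C_{\chi,k}\chi_N$.
- **(E2)** For $(i,j)\in A_k$, we have $\gamma_{2,k+1}\le\sqrt Nz_{ij}\le\gamma_{1,k+1}$.
- **(E3)** For $l>k$ and $(i,j)\in A_{l-1}\setminus\{e_l\}$, we have $G_{e_l}/G_{ij}\ge\Theta_{k+1}$.

The certified times are $\tau_0=0$ and $\tau_k=\inf\{t\ge\tau_{k-1}:X_t\in E_k^\sharp\}$.

OC specify the constants in (E1)–(E3) by a recursion. We only need them to be *admissible*: they are independent of $N$, each $C_{\chi,k}$ is positive, and for $2\le k\le r$,

$$0<\gamma_{2,k}<\underline\gamma,\qquad \gamma_{1,k}>\Gamma:=\overline\gamma\,(1-\Theta^{-1})^{-1/(p-2)},\qquad \Theta_k<\Theta.\tag{3}$$

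Appendix C.3 checks that the constants of OC are admissible. With that choice, $\tau_k$ is exactly their $\tau_k^B$.

### 2.3 Scores and reports

With $x=x_{j,t-1}$, the latent signal and the contraction score are

$$F_{j,t}=\sum_i\lambda_im_{ij}(X_{t-1})^p,\qquad U_{j,t}=N^{-1/2}\langle Y^t,x^{\otimes p}\rangle.$$

Let $n=N-r$, and let the columns of $Q\in\mathbb R^{N\times n}$ be an orthonormal basis of $\operatorname{span}(X_{t-1})^\perp$. Write $Y(x^{\otimes(p-2)})$ for the matrix obtained by contracting $p-2$ slots of $Y$ with $x$. The normalized transverse Hessian and its score are

$$\mathscr K_{j,t}=p\lambda_j\Big[U_{j,t}I_n-\frac{p-1}{\sqrt N}\,Q^\top Y^t(x^{\otimes(p-2)})Q\Big],\qquad S_{j,t}=\frac{\mu_{\ell_N}(\mathscr K_{j,t})}{p\lambda_j}+2\nu\sqrt{\frac{p-1}{p}}.\tag{4}$$

Here $\mu_\ell$ is the $\ell$th smallest eigenvalue, and $\ell_N$ is deterministic with $r+1\le\ell_N=o(N)$.

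Choose one score $T\in\{U,S\}$ and parameters

$$0<\theta<\lambda_r(1-\varepsilon_{\rm rec})^p,\qquad f\in(0,1],\qquad w_N\in\mathbb N,\quad h_Nw_N\to0.$$

Cut $\{1,\dots,Q_N\}$ into consecutive windows of length $w_N$. At the end of a complete window, an unreported column $j$ is *eligible* if $T_{j,t}\ge\theta$ at least $\lceil fw_N\rceil$ times in that window. The eligible column of smallest index, if there is one, is reported. The $k$th report has time $\widehat\tau_k$ and column $\widehat j_k$, and $\widehat\tau_0=0$.

## 3 Main Results

**Theorem 3.1 (The scores track the signal).** *Fix $\eta>0$. For any trajectory in which $X_{t-1}$ is determined before $Y^t$ is drawn, with probability tending to one uniformly over such trajectories,*

$$|U_{j,t}-F_{j,t}|\le C\sqrt{\log N/N},\qquad |S_{j,t}-F_{j,t}|\le\eta\qquad\text{for all }j\le r,\ t\le Q_N.$$

**Theorem 3.2 (Order and clocks).** *Take admissible constants and either score $T\in\{U,S\}$. There is a constant $C$ such that the following hold with probability tending to one, uniformly over $X_0\in\mathcal C_N$. The sequences $(\tau_k)_{k=0}^r$ and $(\widehat\tau_k)_{k=0}^r$ are strictly increasing and bounded by $Q_N$. For every $1\le k\le r$,*

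$$\widehat j_k=j_k^*,\qquad -Ch_N^{-1}\log N\le\widehat\tau_k-\tau_k\le2w_N,\tag{5}$$

$$\tau_k-\tau_{k-1}\asymp S_N,\qquad \frac{\widehat\tau_k-\widehat\tau_{k-1}}{\tau_k-\tau_{k-1}}=1+o(1).\tag{6}$$

*Moreover, both $\tau_k$ and $\widehat\tau_k$ are of the form*

$$\frac{1+o(1)}{p(p-2)\,h_N\,G_{e_k}(X_0)}.\tag{7}$$

Statements (5) and (6) are the conclusions of OC, who also assume $d_{0,N}\log N\to0$ when $p=3$. A random start supported on $\mathcal C_N$ is covered by conditioning on it.

Appendix A analyzes the dynamics, Appendix B proves Theorem 3.1, and Appendix C deduces Theorem 3.2. Throughout, $N$ is large. All constants and all bounds implicit in $O(\cdot)$ and $o(\cdot)$ are deterministic, and are uniform in time and in $X_0$.

## 4 Conclusion

The clock theorem rests on two estimates. The total interaction between the spikes is smaller than the initial overlaps, and the noise Hessian is a sum of $N$ small independent pieces. The first makes the recoveries separate scalar problems, and the second reduces the spectral score to the Gaussian case. As in OC, the rank is fixed and the start is separated. We do not revisit their experiments or their extension to inexact eigensolvers.

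## Statement on the Use of AI

This paper, including its proofs, was written by an AI model. The proofs have not been formally verified.

## A Sequential Recovery Without Restarts

### A.1 Notation and scales

Write $\varepsilon=N^{-1/2}$, $d=p-2$ and $h=h_N$. Relabel rows and columns separately so that $e_k=(k,k)$, and give entry $(k,l)$ the coefficient $a_{kl}=p\lambda_{i_k^*}\lambda_{j_l^*}$. For even $p$, replace $v_k$ by $-v_k$ where necessary so that $m_{kk}(X_0)>0$. This changes neither the observations nor the $z_{ij}$.

We use continuous time $u=ht$. Put $M(u)=V^\top X_{\lfloor u/h\rfloor}$, with entries $m_{ij}(u)\in[-1,1]$, and define

$$q_i=m_{ii},\qquad c_i^2=\sum_{j\ne i}(m_{ij}^2+m_{ji}^2),\qquad I=\sum_i|q_i|^{p-1}c_i^2.$$

The solution of $\varphi'=a_{ij}\varphi^{p-1}$ started at $m_{ij}(0)$ is

$$\varphi_{ij}(u)=m_{ij}(0)\Big(1-\frac u{s_{ij}}\Big)^{-1/d},\qquad s_{ij}=\frac1{d\,a_{ij}\,m_{ij}(0)^d}=\frac{1}{pd\,G_{ij}(X_0)}\asymp\varepsilon^{-d}.\tag{8}$$

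Set $s_k=s_{kk}$. The greedy choice and the initial separation give

$$s_{ij}\ge\Theta s_k\qquad\text{whenever }i,j\ge k\text{ and }(i,j)\ne(k,k).\tag{9}$$

We work on $0\le u\le2s_r$. Since $hS_N=C_\delta\varepsilon^{-d}$, this takes $O(S_N)=o(Q_N)$ steps. Finally, put $\rho=h+\varepsilon^{p/2}$. From (2) and $d\ge(p-1)/2$,

$$h\log N=o(\varepsilon^d),\qquad \rho=o(\chi_N),\qquad \chi_N\le\varepsilon,\qquad \chi_N^2\varepsilon^{-d}=\varepsilon/\log N.\tag{10}$$

### A.2 The noise event and the drift

Let $g(M)$ be the matrix with entries $a_{ij}m_{ij}^{p-1}$, and put

$$b(M)=g-\tfrac12MM^\top g-\tfrac12Mg^\top M.$$

**Lemma A.1 (One noise event).** *With probability $1-o(1)$, the following hold on $[0,2s_r]$. Every jump of $M$ is $O(h)$, and*

$$M(u)=M(0)+\int_0^u\big(b(M)+e\big)+\xi(u),\tag{11}$$

*where*

$$|e_{ij}|\le Ch(|q_i|+c_i+h),\qquad \xi(u)=o(\varepsilon),\qquad \xi(u)-\xi(u')=O(\rho)\ \text{ for }|u-u'|\le1.$$

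*Proof.* At step $t$, write $X=X_{t-1}$ and $M=V^\top X$. Then $\Xi_t=h\,\Pi_X(Vg(M))+h\varepsilon Z_t$, where $Z_t=-\Pi_X\nabla\mathcal L(X;W^t)$. For a matrix $A$ of unit Frobenius norm,

$$\langle A,Z_t\rangle=\Big\langle\widehat W^t,\ \sum_jp\lambda_j\operatorname{Sym}\big((\Pi_XA)_j\otimes x_j^{\otimes(p-1)}\big)\Big\rangle.$$

The coefficient tensor has bounded norm. Given the past, this variable is therefore centered with bounded sub-Gaussian norm.

Take a union bound over a $1/2$-net of at most $5^{Nr}$ matrices $A$, and apply the sub-Gaussian Azuma inequality to the entries of $V^\top Z_t$. Since $Q_N\le N^B$, with probability $1-o(1)$ we have

$$\|Z_t\|_F\le C\sqrt N,\qquad \Big\|\sum_{t'<l\le t}V^\top Z_l\Big\|\le C\sqrt{(t-t')\log N}\qquad(0\le t'<t\le Q_N).$$

On this event $\|\Xi_t\|=O(h)$, so (1) gives $V^\top X_t=(M+V^\top\Xi_t)(I_r+O(h^2))$. Thus

$$V^\top X_t-M=h\,b(M)+h\varepsilon V^\top Z_t+he=O(h),$$

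where row $i$ of $e$ has norm at most $Ch(|q_i|+c_i+h)$. Summing gives (11) with $\xi(u)=h\varepsilon\sum_{t\le u/h}V^\top Z_t+O(h)$. Consequently

$$\|\xi(u)-\xi(u')\|\le C\varepsilon\sqrt{h(|u-u'|+h)\log N}+Ch.$$

Both bounds on $\xi$ follow from $\xi(0)=0$ and $h\log N=o(\varepsilon^d)$. □

*Role of Lemma A.1.* It contains all the probability in this appendix. From now on we argue deterministically on its event.

**Lemma A.2 (Three forms of the drift).** *Suppose every $c_i$ is $O(\varepsilon)$. For $i\ne j$, with $\bar q=|q_i|+|q_j|$,*

$$b_{ii}=a_{ii}q_i^{p-1}(1-q_i^2)+O(I+\varepsilon^p),\tag{12}$$

$$b_{ij}=a_{ij}m_{ij}^{p-1}+O\big(I+(\bar q+\varepsilon)(\varepsilon^{p-1}+\varepsilon\bar q^{\,p-1})\big),\tag{13}$$

$$b_{ij}=-\big(a_{jj}q_j^p+\tfrac12a_{ii}q_i^p\big)m_{ij}-\tfrac12a_{jj}q_iq_j^{p-1}m_{ji}+O(c_ic_j+\varepsilon^{p-1}).\tag{14}$$

*Proof.* Split $g=D+E$ into its diagonal and off-diagonal parts, so that $E=O(\varepsilon^{p-1})$. In the terms of $b$ containing $E$, replacing $M$ by its diagonal costs $O(\varepsilon^p)$. Hence, for all $i,j$,

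$$b_{ij}=D_{ij}-\tfrac12\sum_lm_{il}\big(m_{jl}D_{jj}+D_{ll}m_{lj}\big)+E_{ij}-\tfrac12q_i(q_iE_{ij}+q_jE_{ji})+O(\varepsilon^p).$$

The term $D_{ij}$ and the summands with $l\in\{i,j\}$ give the main terms of (12) and (14). Every other summand is $O(c_ic_j)$, which proves (14).

Each such summand is also $O(c_ic_j|q_j|^{p-1}+|q_l|^{p-1}c_l^2)$. For $i=j$ this is $O(I)$, which proves (12). For $i\ne j$ it is $O(\varepsilon^2\bar q^{\,p-1}+I)$. Since the main term of (14) is $O(\varepsilon\bar q^{\,p})$ and $E_{ij}=a_{ij}m_{ij}^{p-1}$, we obtain (13). □

*Role of Lemma A.2.* We use (12) throughout the run. We use (13) until $q_i$ or $q_j$ becomes macroscopic, and (14) afterwards.

### A.3 All stages at once

**Proposition A.3 (The trajectory).** *On the event of Lemma A.1, there are times $\sigma_i=(1+o(1))s_i$ such that the following hold on $[0,2s_r]$.*

- **(a)** *For every $i$, we have $q_i>0$ and $c_i=O(\varepsilon)$.*
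- **(b)** *For each fixed $\beta\in(0,1)$ there is $C_\beta$ such that $q_i(u)<\beta$ for $u\le\sigma_i-C_\beta$, and $q_i(u)>\beta$ for $u\ge\sigma_i+C_\beta$.*
- **(c)** *For $u\ge\sigma_i+C\log N$, we have $c_i(u)=o(\chi_N)$.*
- **(d)** *For all $i,j$ and $u\le\Theta^{-1/2}s_{i\wedge j}$, we have $m_{ij}(u)=\varphi_{ij}(u)+o(\varepsilon)$.*

*Proof.* Fix the constants

$$R_0=1+\overline\gamma\,(1-\Theta^{-1/2})^{-1/d},\qquad \Lambda=(\lambda_1/\lambda_r)^{2/p},\qquad R=3r\Lambda R_0.$$

Let $u_*$ be the first time $u\le 2s_r$ at which

$$\max_ic_i(u)\ge R\varepsilon\qquad\text{or}\qquad\int_0^uI\ge\varepsilon/\log N,\tag{15}$$

with $u_*=2s_r$ if there is none. Jumps are $o(\varepsilon)$, so $c_i\le2R\varepsilon$ on the closed interval $[0,u_*]$, and Lemma A.2 applies there. Also $\int_0^{u_*}I=o(\varepsilon)$. Steps 1–3 take place on this interval, and Step 4 shows that $u_*=2s_r$.

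**Step 1. Diagonal entries.** Define the continuous, piecewise linear function

$$y_i(u)=q_i(0)+\int_0^u\big(a_{ii}q_i^{p-1}(1-q_i^2)+e_{ii}\big).$$

By (11) and (12), $q_i=y_i+o(\varepsilon)$. Wherever $y_i\ge q_i(0)/2$, it follows that $q_i=(1+o(1))y_i$. There we also have $e_{ii}=O(hy_i)=o(y_i^{p-1})$, because $h=o(\varepsilon^d)$. Hence

$$y_i'=a_{ii}\,y_i^{p-1}\big(1-y_i^2+o(1)\big).\tag{16}$$

For fixed $\beta\in(0,1)$, this gives $y_i'\ge c_\beta y_i^{p-1}$, with a constant $c_\beta>0$, whenever $q_i(0)/2\le y_i\le\beta$. So $y_i$ increases until it reaches $\beta$ and never falls below $\beta$ afterwards. In particular, (16) and $q_i>0$ hold on all of $[0,u_*]$.

Let $\sigma_i(\beta)$ be the time at which $y_i$ reaches $\beta$, capped at $u_*$. These times differ by $O(1)$ for any two fixed levels. Separate variables in (16), using

$$\frac1{y^{p-1}(1-y^2)}=\frac1{y^{d+1}}+O(\varepsilon^{1-d})\qquad\text{for }q_i(0)\le y\le\beta.$$

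After integrating and dividing by $s_i\asymp\varepsilon^{-d}$, we get

$$\big(q_i(0)/y_i(u)\big)^d=1-u/s_i+o(1)\qquad\text{for }u\le\sigma_i(\beta).\tag{17}$$

Thus $\sigma_i(\beta)\le(1+o(1))s_i$ always, and $\sigma_i(\beta)=(1+o(1))s_i$ if $\sigma_i(\beta)<u_*$. The substitution $du\le C\,y^{1-p}dy$, together with (10), also gives

$$\int_0^{\sigma_i(1/2)}q_i^{p-1}\le C,\qquad h\int_0^{\sigma_i(1/2)}q_i\le Ch\int_{q_i(0)}^1\frac{dy}{y^d}\le Ch\,\varepsilon^{1-d}\log N=o(\varepsilon).\tag{18}$$

**Step 2. Off-diagonal entries before a transition.** Let $i\ne j$ and $u\le\sigma_i(1/2)\wedge\sigma_j(1/2)$. Step 1 and (9) give $u\le\Theta^{-1/2}s_{ij}$, so $|\varphi_{ij}|\le(R_0-1)\varepsilon$ on $[0,u]$. On that interval $y_i$ and $y_j$ are increasing, so $q_i+q_j+\varepsilon\le C(y_i(u)+y_j(u))$.

Insert (13) into (11) and subtract the equation for $\varphi_{ij}$. By (18), $\int_0^u|e_{ij}|=o(\varepsilon)$ and $\int_0^u(\varepsilon^{p-1}+\varepsilon\bar q^{\,p-1})=O(\varepsilon)$. Therefore

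$$|m_{ij}-\varphi_{ij}|(u)\le C\varepsilon^d\int_0^u|m_{ij}-\varphi_{ij}|+C\varepsilon\big(y_i(u)+y_j(u)\big)+o(\varepsilon).$$

Since $\varepsilon^du=O(1)$, Grönwall's inequality yields a constant $C_1$ with

$$|m_{ij}-\varphi_{ij}|(u)\le C_1\varepsilon\big(y_i(u)+y_j(u)\big)+o(\varepsilon).\tag{19}$$

Now fix $\alpha\in(0,1/2)$ with $4C_1\alpha\le1$, and set $\sigma_i=\sigma_i(\alpha)$. Then

$$|m_{ij}(u)|\le R_0\varepsilon\qquad\text{for }u\le\sigma_i\wedge\sigma_j.\tag{20}$$

**Step 3. Off-diagonal entries after a transition.** Suppose $\sigma_i<u_*$. Put $\omega_l=a_{ll}^{1/p}$ and $\pi_l=\omega_lq_l>0$. Let $\zeta$ be the vector formed by the pairs $(\omega_im_{ij},\omega_jm_{ji})$ for $j\ne i$. Then $|\zeta|$ lies between $c_i\min_l\omega_l$ and $c_i\max_l\omega_l$, and $\max_l\omega_l/\min_l\omega_l\le\Lambda$.

By (14), the drift of $\zeta$, including $e$, is $-A\zeta+O(\varepsilon|\zeta|+\rho)$. The matrix $A$ is bounded and block diagonal, with blocks

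$$\begin{pmatrix}\pi_j^p+\frac12\pi_i^p&\frac12\pi_i\pi_j^{p-1}\\[2pt] \frac12\pi_j\pi_i^{p-1}&\pi_i^p+\frac12\pi_j^p\end{pmatrix}.$$

Put $P=\pi_i^p+\pi_j^p$. Both diagonal entries are at least $P/2$. The off-diagonal entries are positive and sum to at most $P/2$, since $(\pi_i-\pi_j)(\pi_i^{p-1}-\pi_j^{p-1})\ge0$. So the quadratic form of the block is at least $P/4$ on unit vectors. After $\sigma_i$ we have $q_i\ge\alpha/2$, and hence $\operatorname{Sym}(A)$ has all eigenvalues at least $2\kappa$, for a constant $\kappa>0$.

Take an interval $[u_0,u]\subset[\sigma_i,u_*]$ of length at most one. Subtract from $\zeta$ the correspondingly weighted entries of $\xi-\xi(u_0)$. The result $\widetilde\zeta$ is Lipschitz, equals $\zeta$ at $u_0$, and stays within $O(\rho)$ of $\zeta$. It satisfies $\widetilde\zeta'=-A\widetilde\zeta+O(\varepsilon|\widetilde\zeta|+\rho)$, so $|\widetilde\zeta|'\le-\kappa|\widetilde\zeta|+C\rho$ almost everywhere. Thus

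$$|\zeta(u)|\le e^{-\kappa(u-u_0)}|\zeta(u_0)|+C\rho.$$

Iterating over unit intervals and summing a geometric series gives

$$c_i(u)\le\Lambda e^{-\kappa(u-\sigma_i)}c_i(\sigma_i)+C\rho\qquad\text{for }\sigma_i\le u\le u_*.\tag{21}$$

**Step 4. Neither condition in (15) occurs.** Suppose $\sigma_i<u_*$, and consider $m_{ij}$ and $m_{ji}$ at time $\sigma_i$, for $j\ne i$. If $\sigma_j\ge\sigma_i$, both have modulus at most $R_0\varepsilon$ by (20). If $\sigma_j<\sigma_i$, then Step 1 and (9) give $\sigma_i-\sigma_j\asymp\varepsilon^{-d}$, so both are $o(\varepsilon)$ by (21) applied to $j$. Hence $c_i(\sigma_i)\le\sqrt{2r}R_0\varepsilon$.

At any time in $[0,u_*]$, each off-diagonal entry is covered by (20) or by (21). Its modulus is therefore at most $\Lambda\sqrt{2r}R_0\varepsilon+o(\varepsilon)$, and

$$\max_ic_i(u_*)\le2r\Lambda R_0\varepsilon+o(\varepsilon)<R\varepsilon.$$

Next, split the integral of the $i$th term of $I$ at $\sigma_i$. Using (18) before that time, (21) after it, and then (10),

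$$\int_0^{u_*}I\le\sum_i\Big(C\varepsilon^2\int_0^{\sigma_i}q_i^{p-1}+\int_{\sigma_i}^{u_*}c_i^2\Big)\le C\big(\varepsilon^2+\rho^2\varepsilon^{-d}\big)=o(\varepsilon/\log N).$$

So neither condition in (15) holds at $u_*$, which forces $u_*=2s_r$.

**Conclusion.** For each fixed $\beta$ we now have $\sigma_i(\beta)\le(1+o(1))s_i<u_*$. Thus every fixed level is reached, at time $(1+o(1))s_i$. Claim (a) has been proved. For (b), use $q_i=y_i+o(\varepsilon)$ and the fact that $\sigma_i(\beta/2)$ and $\sigma_i((1+\beta)/2)$ are within $O(1)$ of $\sigma_i$. Claim (c) follows from (21) and (10). For $i=j$, claim (d) is (17). That case shows $y_i,y_j=O(\varepsilon)$ in the stated range, and (19) then gives (d) for $i\ne j$. □

*Role of Proposition A.3.* Claims (b)–(d) locate the certified times. Claims (a) and (b) locate the reports.

## B The Hessian Score

Write $\mu^\downarrow_k$ for the $k$th largest eigenvalue. A GOE matrix is $(Z+Z^\top)/\sqrt{2n}$, where $Z$ is an $n\times n$ matrix of independent standard Gaussians. We use three classical facts.

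- **(F1) Matrix series.** Let $\zeta_\alpha$ be independent real variables with $\mathbb Ee^{t\zeta_\alpha}\le e^{s^2t^2/2}$ for all $t$, and let $A_\alpha$ be fixed symmetric $N\times N$ matrices. Then $\mathbb P(\|\sum\zeta_\alpha A_\alpha\|\ge u)\le2N\exp\big(-u^2/(2s^2\|\sum A_\alpha^2\|)\big)$. This is Proposition 3.1 and Lemma 3.4 of Tropp (2012), applied with $\mathbb Ee^{t\zeta_\alpha A_\alpha}\preceq e^{s^2t^2A_\alpha^2/2}$.
- **(F2) Gaussian concentration.** An $s$-Lipschitz function $\phi$ of a standard Gaussian vector satisfies $\mathbb Ee^{t(\phi-\mathbb E\phi)}\le e^{s^2t^2/2}$ for all real $t$ (Boucheron et al., 2013, Theorem 5.5).
- **(F3) The GOE.** Its largest eigenvalue has mean at most $2$ (Davidson & Szarek, 2001, Theorem II.11). Its empirical spectral distribution converges weakly in probability to the semicircle law on $[-2,2]$ (Anderson et al., 2010, Theorem 2.1.1).

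### B.1 Splitting the noise into small pieces

Fix a unit vector $x$ and an $N\times n$ matrix $Q$ whose orthonormal columns are perpendicular to $x$. All bounds below are uniform in $x$ and $Q$. For one noise tensor $W=\operatorname{Sym}(\widehat W)$, set

$$H=\frac1\nu\sqrt{\frac{p(p-1)}n}\;Q^\top W(x^{\otimes(p-2)})Q.$$

Let $\mathsf E_{ab}$ denote the matrix units. For $\alpha\in[N]^p$ and slots $k<l$, put

$$x_\alpha^{kl}=\prod_{m\ne k,l}x_{\alpha_m},\qquad A_\alpha^{kl}=x_\alpha^{kl}\big(\mathsf E_{\alpha_k\alpha_l}+\mathsf E_{\alpha_l\alpha_k}\big).$$

For $g\in\mathbb Z/N\mathbb Z$, let $\mathcal P_g=\{\alpha:\alpha_1+\dots+\alpha_p\equiv g\}$. Expanding the symmetrization writes $H$ as a sum of $N$ independent centered matrices:

$$H=\sum_gH_g,\qquad H_g=\frac1{\nu\sqrt{p(p-1)n}}\sum_{k<l}Q^\top\Big(\sum_{\alpha\in\mathcal P_g}\widehat W_\alpha A_\alpha^{kl}\Big)Q.\tag{22}$$

Define $H'$ and $H'_g$ in the same way from an independent tensor $\widehat W'$ with i.i.d. $\mathcal N(0,\nu^2)$ entries. Then $H_g$ and $H_g'$ have the same mean and covariance.

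**Lemma B.1 (Small pieces).** *The matrix $H'$ is a GOE matrix. The variables $\|H_g\|$ and $\|H_g'\|$ have sub-Gaussian norm $O(\Delta)$, where $\Delta=\sqrt{\log N/N}$.*

*Proof.* For $k<l$ and $a,b\le n$, consider the product tensor with column $a$ of $Q$ in slot $k$, column $b$ of $Q$ in slot $l$, and $x$ elsewhere. These tensors are orthonormal, because $Q^\top x=0$. Pair them with $\widehat W'$ and sum over $k<l$. This gives a matrix $J$ with independent $\mathcal N(0,\nu^2p(p-1)/2)$ entries, and $H'=(J+J^\top)/(\nu\sqrt{p(p-1)n})$. So $H'$ is a GOE matrix.

For the second claim, note that

$$(A_\alpha^{kl})^2\preceq2(x_\alpha^{kl})^2\big(\mathsf E_{\alpha_k\alpha_k}+\mathsf E_{\alpha_l\alpha_l}\big).$$

Within $\mathcal P_g$, any $p-1$ indices can be chosen freely, and they determine the remaining one. Since $|x|=1$, it follows that $\sum_{\alpha\in\mathcal P_g}(x_\alpha^{kl})^2\mathsf E_{\alpha_k\alpha_k}=I_N$, and likewise with $\alpha_l$. Hence $\sum_{\alpha\in\mathcal P_g}(A_\alpha^{kl})^2\preceq4I_N$. Applying (F1) to each pair of slots gives $\mathbb P(\|H_g\|\ge u)\le CNe^{-cNu^2}$, and the same for $H'_g$. This implies the stated bound. □

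### B.2 Replacing the pieces

Put $L=\log^2N$. For a symmetric $n\times n$ matrix $A$, define

$$\phi_\beta(A)=\beta^{-1}\log\big(n^{-1}\operatorname{Tr}e^{\beta A}\big).$$

By Weyl's inequality, $\phi_\beta$ is $1$-Lipschitz in operator norm.

**Lemma B.2 (Comparison and concentration).** *For large $N$, all $1\le\beta\le L$ and all $\eta>0$,*

$$\mathbb P\big(|\phi_\beta(H)-\mathbb E\phi_\beta(H')|>\eta\big)\le8e^{-\eta L}.$$

*Proof.* Choose a sign and let $\Psi=e^{\pm L\phi_\beta}$. For symmetric $A$ and $D$, put $A_t=A+tD$ and $\mathcal Z(t)=\operatorname{Tr}e^{\beta A_t}$. By Duhamel's formula, $\mathcal Z^{(k)}(t)/\beta^k$ is the average of

$$\operatorname{Tr}\big(e^{t_0\beta A_t}De^{t_1\beta A_t}\cdots De^{t_k\beta A_t}\big)$$

over the simplex $t_i\ge0$, $\sum t_i=1$. Hölder's inequality for Schatten norms, with exponents $1/t_i$, gives $|\mathcal Z^{(k)}|\le(\beta\|D\|)^k\mathcal Z$. Since $\Psi(A_t)=(\mathcal Z(t)/n)^{\pm L/\beta}$ and $L/\beta\ge1$, the chain rule yields

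$$\Big|\frac{d^3}{dt^3}\Psi(A_t)\Big|\le CL^3\|D\|^3\Psi(A_t)\le CL^3\|D\|^3e^{L\|D\|}\Psi(A)\qquad(0\le t\le1).$$

Expand $\Psi(A+H_g)$ and $\Psi(A+H_g')$ to second order around a fixed $A$. The two Taylor polynomials have the same expectation. By Lemma B.1 and $L\Delta\to0$, the remainders have expectation $O(L^3\Delta^3)\Psi(A)$. Jensen's inequality also gives $\mathbb E\Psi(A+H_g')\ge e^{-L\mathbb E\|H'_g\|}\Psi(A)\ge\Psi(A)/2$. Therefore

$$\mathbb E\Psi(A+H_g)\le(1+CL^3\Delta^3)\,\mathbb E\Psi(A+H_g').$$

Replace the $N$ pieces in turn, each time conditioning on the sum $A$ of the others. Since $NL^3\Delta^3\to0$, we obtain $\mathbb E\Psi(H)\le2\,\mathbb E\Psi(H')$.

Finally, $\phi_\beta(H')$ is a $\sqrt{2/n}$-Lipschitz function of a standard Gaussian matrix. By (F2),

$$\mathbb E\exp\big(\pm L[\phi_\beta(H)-\mathbb E\phi_\beta(H')]\big)\le2e^{L^2/n}\le4.$$

Markov's inequality for both signs finishes the proof. □

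*Role of Lemma B.2.* The choice $\beta=L$ excludes eigenvalues above the edge. A large fixed $\beta$ forces many eigenvalues close to it.

### B.3 Proof of Theorem 3.1

Condition on the past before $Y^t$. The difference $U_{j,t}-F_{j,t}=N^{-1/2}\langle\widehat W^t,x^{\otimes p}\rangle$ has sub-Gaussian norm $O(N^{-1/2})$. A union bound over the at most $rN^B$ pairs $(j,t)$ proves the claim for $U$.

Next put $k=\ell_N+r=o(n)$ and fix $\eta>0$. We claim that, with probability at least $1-16e^{-\eta L}$,

$$2-5\eta\le\mu_k^\downarrow(H)\le\mu_1^\downarrow(H)\le2+2\eta.\tag{23}$$

For the upper bound, we have $\mu_1^\downarrow(H)\le\phi_L(H)+L^{-1}\log n$, while $\mathbb E\phi_L(H')\le\mathbb E\mu_1^\downarrow(H')\le2$. Now apply Lemma B.2 with $\beta=L$.

For the lower bound, (F3) shows that a fraction at least $c_\eta>0$ of the eigenvalues of $H'$ exceed $2-\eta$, with probability tending to one. Fix $\beta\ge1$ with $\beta^{-1}\log c_\eta\ge-\eta$. On that event $\phi_\beta(H')\ge2-2\eta$, so (F2) gives $\mathbb E\phi_\beta(H')\ge2-3\eta$ for large $N$. By Lemma B.2, outside an event of probability at most $8e^{-\eta L}$,

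$$e^{\beta(2-4\eta)}\le\frac1n\operatorname{Tr}e^{\beta H}\le\frac kn\,e^{\beta\mu_1^\downarrow(H)}+e^{\beta\mu_k^\downarrow(H)}.$$

When the upper bound in (23) holds, the first term on the right is $o(1)$. This proves (23).

Set $\nu_p=\nu\sqrt{(p-1)/p}$. Definition (4) reads

$$S_{j,t}-U_{j,t}=\nu_p\Big(2-\sqrt{n/N}\;\mu^\downarrow_{\ell_N}(H+D)\Big),$$

where the symmetric matrix $D$ comes from the spikes and has rank at most $r$. Since $\ell_N\ge r+1$, interlacing gives

$$\mu^\downarrow_{\ell_N+r}(H)\le\mu^\downarrow_{\ell_N}(H+D)\le\mu_1^\downarrow(H).$$

By (23), $|S_{j,t}-U_{j,t}|\le5\nu_p\eta+o(1)$, except with conditional probability at most $16e^{-\eta\log^2N}$. A union bound over $(j,t)$ completes the proof, as $\eta$ was arbitrary. □

## C From the Trajectory to the Reports

We return to the labels of Appendix A and work on the event of Lemma A.1.

### C.1 Certified times

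**Lemma C.1.** *For admissible constants, $\sigma_k-C\le h\tau_k\le\sigma_k+C\log N$ for every $1\le k\le r$.*

*Proof.* Let $t$ be the first integer with $u=ht\ge\sigma_k+C'\log N$, for a large constant $C'$. Then $u=(1+o(1))s_k$. We check that $X_t\in E_k^\sharp$.

By (9), $\sigma_l\le\sigma_k$ for $l\le k$. So (E1) follows from parts (b) and (c) of Proposition A.3.

For $i,j>k$, (9) gives $u\le\Theta^{-1/2}s_{i\wedge j}$ and $u/s_{ij}\le\Theta^{-1}+o(1)$. Part (d) and (8) then yield

$$\underline\gamma-o(1)\le\sqrt Nz_{ij}(X_t)\le\Gamma+o(1),\qquad G_{ij}(X_t)=\frac{1+o(1)}{pd\,(s_{ij}-u)}.$$

The first estimate gives (E2), by (3). For $l>k$ and $i,j\ge l$ with $(i,j)\ne(l,l)$, the second gives

$$\frac{G_{ll}(X_t)}{G_{ij}(X_t)}=(1+o(1))\frac{s_{ij}-u}{s_l-u}\ge(1+o(1))\frac{s_{ij}}{s_l}\ge\Theta-o(1).$$

This is (E3), again by (3).

The times $t$ just constructed increase with $k$, so each is an upper bound for the corresponding $\tau_k$. The lower bound follows from (E1) and part (b) with $\beta=1-\varepsilon_{\rm rec}$. □

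### C.2 Proof of Theorem 3.2

Fix $\eta>0$ smaller than both $\theta/2$ and $\lambda_r(1-\varepsilon_{\rm rec})^p-\theta$. By Theorem 3.1, we may also assume that $|T_{j,t}-F_{j,t}|\le\eta$ for all $j$ and $t$. By Proposition A.3(a), the signal of column $k$ is

$$F_{k,t}=\lambda_{i_k^*}\,q_k\big(h(t-1)\big)^p+O(\varepsilon^p)\qquad\text{for }ht\le2s_r.$$

Take $\beta=(\theta/(2\lambda_1))^{1/p}$ and define

$$\mathcal I_k=\big[(\sigma_k-C_\beta)/h,\ \tau_k+2w_N\big].$$

By Lemma C.1, both endpoints are $(1+o(1))s_k/h$. By (9), the intervals $\mathcal I_1,\dots,\mathcal I_r$ are therefore disjoint, in increasing order, and contained in $(0,2s_r/h)\subset(0,Q_N)$. We have two facts.

1. Before $\mathcal I_k$, Proposition A.3(b) gives $F_{k,t}\le\theta/2+o(1)$. So $T_{k,t}<\theta$ there, and column $k$ cannot be eligible before $\mathcal I_k$.
2. For $\tau_k<t\le\tau_k+2w_N$, condition (E1) and the jump bound give $q_k(h(t-1))\ge1-\varepsilon_{\rm rec}-O(hw_N)$. Since $hw_N\to0$, we have $T_{k,t}>\theta$ throughout this range, which contains a complete window.

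Suppose the first $k-1$ reports named columns $1,\dots,k-1$, within $\mathcal I_1,\dots,\mathcal I_{k-1}$ respectively. By fact 1, no column beyond $k$ is eligible until after $\mathcal I_k$, so the tie-breaking rule plays no part. By facts 1 and 2, column $k$ is reported within $\mathcal I_k$. Hence, for every $k$, the $k$th report names the column originally labeled $j_k^*$, and $\widehat\tau_k\in\mathcal I_k$. With the upper bound of Lemma C.1, this proves (5).

Both $h\tau_k$ and $h\widehat\tau_k$ equal $(1+o(1))s_k$, which is (7). In particular, both sequences are strictly increasing and bounded by $Q_N$. Put $s_0=0$. By (9), $s_k-s_{k-1}\ge(1-\Theta^{-1})s_k$. Therefore both $\tau_k-\tau_{k-1}$ and $\widehat\tau_k-\widehat\tau_{k-1}$ equal

$$(1+o(1))\,(s_k-s_{k-1})/h\asymp S_N.$$

This proves (6). □

### C.3 The constants of OC are admissible

This subsection only reads off definitions. Its equation numbers and auxiliary symbols are those of OC.

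Their (92) gives $C_{\chi,k}>0$. Their (66)–(71) set $\Theta_k=\Theta B_0^{-(k-1)}$ with $1<B_0<\Theta$, so $\Theta_k<\Theta$ for $k\ge2$. Starting from $\gamma_{2,1}=\underline\gamma$ and $\gamma_{1,1}=\overline\gamma$, their (82)–(89) give

$$0<\gamma_{2,k+1}<\gamma_{2,k},\qquad \gamma_{1,k+1}>\gamma_{+,k}>\gamma_{1,k}.$$

It remains to check that $\gamma_{+,1}>\Gamma$. Put $\mathfrak R=\Theta/B_0\in(1,\Theta)$. Their (83), with $\rho_1\le1/4$, gives

$$\gamma_{+,1}^d>\frac{4\mathfrak R-1}{\mathfrak R-1}\,\overline\gamma^{\,d}>\frac{\mathfrak R}{\mathfrak R-1}\,\overline\gamma^{\,d}>\frac{\Theta}{\Theta-1}\,\overline\gamma^{\,d}=\Gamma^d.$$

Their constants are thus admissible, and Theorem 3.2 applies to their certified times as originally defined.
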